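# The Polyhedral Approximation of the Max-Cut Problem in Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Poljak showed that the polyhedral bound $\sigma(G)$ can be almost twice as large as the max-cut $mc(G)$, and almost twice as large as the eigenvalue bound $\varphi(G)$. We ask how large these ratios can be for nonnegatively weighted graphs of maximum degree at most $d$.

For every $d\ge 233$ we prove that the supremum of $\sigma/\varphi$ is exactly $2d/(d+2\sqrt{d-1})$, the value approached by nearly Ramanujan graphs of large girth. The same upper bound holds for all $d\ge2$ if the linear program has an optimum with all entries at least $2/3$, and it is attained by $K_6$. Using a recent preprint of Lopatto on the Parisi measure, we also prove that the supremum of $\sigma/mc$ is $2-(4P_*+o(1))/\sqrt d$ as $d\to\infty$, where $P_*\approx0.7632$ is the Parisi constant.

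## 1. The two ratios and lower bounds

Let $G=(V,E)$ be a simple graph on $n$ vertices with nonnegative edge weights $w=(w_e)$, not all zero. The degree of a vertex is the number of incident edges. We denote by $mc(G)$ the maximum weight of a cut. The polytope $Q(G)\subset\mathbb R^E$ is given by

$$0\le x_e\le1\quad(e\in E),\qquad x(C)\le|C|-1\quad(C\text{ an odd cycle}),$$

and the *polyhedral bound* is $\sigma(G)=\max\{wx\mid x\in Q(G)\}$. By [14, Theorem 4], this is also the optimum over the metric polytope.

The *eigenvalue bound* $\varphi(G)$ is the minimum of $\frac n4\lambda_{\max}(L+\operatorname{diag}(y))$ over all $y$ with $\sum y_i=0$, where $L$ is the weighted Laplacian. A *correlation matrix* is a positive semidefinite matrix $Y$ with unit diagonal. Since $\operatorname{tr}(LY)=\operatorname{tr}((L+\operatorname{diag}(y))Y)$, every such matrix satisfies

$$\varphi(G)\ge\frac12\sum_{ij\in E}w_{ij}(1-Y_{ij}).\tag{1}$$

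Poljak [14] used the random graphs of Erdős to show that $\sigma/mc$ can approach 2, and Ramanujan graphs to show the same for $\sigma/\varphi$. The first observation was developed further in [15], and for the Sherali–Adams relaxations in [5]. The degrees in these examples tend to infinity. We ask whether such examples are *the worst possible for their degree*, a question we have not found in the literature. Set

$$r_\varphi(d)=\sup\frac{\sigma(G)}{\varphi(G)},\qquad r_{mc}(d)=\sup\frac{\sigma(G)}{mc(G)},\qquad \rho=\frac{2\sqrt{d-1}}d,$$

where the suprema are over all nonnegatively weighted graphs of maximum degree at most $d$. The *Parisi constant* is

$$P_*=\lim_{n\to\infty}n^{-3/2}\,\mathbb E\max_{\xi\in\{\pm1\}^n}\sum_{i<j}g_{ij}\xi_i\xi_j,$$

where the $g_{ij}$ are independent standard normal variables. Poljak's argument and later results on random graphs give the following.

**Lemma 1.** *We have $r_\varphi(d)\ge2/(1+\rho)$ for $d\ge3$, and $r_{mc}(d)\ge2-(4P_*+o(1))/\sqrt d$ as $d\to\infty$.*

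**Proof.** Fix $d$, $g$ and $\varepsilon>0$, and take a random $d$-regular graph with $n\to\infty$. With probability tending to one, its least adjacency eigenvalue is at least $-2\sqrt{d-1}-\varepsilon$ by [9], and $mc(G)\le(\frac12+(P_*+o_d(1))/\sqrt d)|E|$ by [7]. The former gives $\varphi(G)\le\frac12(1+\rho+\varepsilon)|E|$. The girth is at least $g$ with probability bounded away from zero [4]. In that case the constant vector $1-1/g$ lies in $Q(G)$, so $\sigma(G)\ge(1-1/g)|E|$. Let $g\to\infty$ and $\varepsilon\to0$. ∎

We prove that both estimates are tight for large degrees:

- $r_\varphi(d)=2d/(d+2\sqrt{d-1})$ for every $d\ge233$ (Theorem 3);
- $r_{mc}(d)=2-(4P_*+o(1))/\sqrt d$ (Theorem 9, which uses the preprint [11]).

The closest earlier results concern graphs with few or no short cycles. Shearer [16] found cuts with a fraction $\frac12+\Omega(1/\sqrt d)$ of the edges in triangle-free graphs. For $d$-regular graphs whose girth tends to infinity, $\varphi(G)\ge\frac12(1+\rho-o(1))|E|$. This is a relative of the Alon–Boppana theorem [13]; see [3] and [19]. El Alaoui, Montanari and Sellke [8] obtained the fraction $\frac12+(P_*-o(1))/\sqrt d$ for the max-cut of locally treelike regular graphs, under an assumption later verified in [6].

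All these results compare a lower bound with the number of edges. For arbitrary graphs such a comparison cannot give a ratio below $2d/(d+1)$, because of $K_{d+1}$. We therefore round a given point $x\in Q(G)$ edge by edge. Call $\ell_e=1-x_e$ the *length* of $e$. A closed walk with an odd number of edges contains an odd cycle, and hence

$$\text{every closed walk of length less than 1 has an even number of edges.}\tag{2}$$

## 2. The polyhedral bound and the eigenvalue bound

Our vectors are signed square roots of the distributions of random walks. This device is used for graphs of large girth in [17] and [3], and a sine profile is familiar in that setting (see [19] and [8, Section 2.2]). Here the walks are measured by the lengths $\ell_e$, and their range is chosen at random.

Let $G$ have maximum degree at most $d\ge2$, and assume that all lengths are positive. Attach *stubs* of infinite length so that each vertex meets exactly $d$ edges and stubs. A walker starts at $i$ with a budget $t\ge0$ and chooses one of these $d$ uniformly. If the length exceeds the budget, the walker halts. Otherwise it crosses the edge, pays its length, chooses uniformly among the other $d-1$ edges and stubs at the new vertex, and continues by the same rule. Let $\pi_{i,t}$ be the distribution of the vertex at which it halts.

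**Lemma 2.** *Let $f\ge0$ satisfy $\int_0^\infty f^2=1$, and set $\mu_i=\int_0^\infty f(t)^2\pi_{i,t}\,dt$. Then, for every edge $ij$ of length $\ell$,*

$$\sum_{z\in V}\sqrt{\mu_i(z)\mu_j(z)}\ge\rho\int_0^\infty f(t)f(t+\ell)\,dt.$$

**Proof.** Let $\nu_t$ and $\nu'_t$ be the halting distributions of the walkers with budget $t$ from $i$ and from $j$, each conditioned on not choosing $ij$ first. Distinguishing the first choice, we get

$$\mu_i\ge\int_0^\infty\Big(\frac{d-1}df(t)^2\nu_t+\frac1df(t+\ell)^2\nu'_t\Big)dt,$$

$$\mu_j\ge\int_0^\infty\Big(\frac1df(t+\ell)^2\nu_t+\frac{d-1}df(t)^2\nu'_t\Big)dt.$$

The Cauchy–Schwarz inequality gives

$$\sqrt{\mu_i(z)\mu_j(z)}\ge\frac{\sqrt{d-1}}d\int_0^\infty f(t)f(t+\ell)\big(\nu_t(z)+\nu'_t(z)\big)dt.$$

It remains to sum over $z$. ∎

**Theorem 3.** *Let $d\ge233$, and let $G$ have maximum degree at most $d$. For every $x\in Q(G)$ there is a correlation matrix $Y$ with*

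$$1-Y_{ij}\ge(1+\rho)x_{ij}\qquad(ij\in E).\tag{3}$$

*Consequently, for all nonnegative weights,*

$$\varphi(G)\ge\Big(\frac12+\frac{\sqrt{d-1}}d\Big)\sigma(G),\tag{4}$$

*and $r_\varphi(d)=2d/(d+2\sqrt{d-1})$.*

**Proof.** The correlation matrices form a compact set, so we may replace $x$ by $(1-\varepsilon)x$ and assume that all lengths are positive. Put $c=1/(1+\rho)$. For $0<s<c$, let $\mu_i^s$ be the distribution of Lemma 2 for the function

$$f_s(t)=\frac2{\sqrt s}\sin\frac{2\pi t}s\quad(0\le t\le s/2),\qquad f_s(t)=0\quad(t>s/2).$$

If $\mu_i^s(z)>0$, then some walk of length at most $s/2$ leads from $i$ to $z$. By (2), the number $k$ of edges has the same parity for all such walks. Set $v_i^s(z)=(-1)^k\sqrt{\mu_i^s(z)}$, and let the other entries be zero. These are unit vectors, so

$$Y_{ij}=\frac1c\int_0^c\langle v_i^s,v_j^s\rangle\,ds$$

defines a correlation matrix.

Fix an edge $ij$ of length $\ell=1-x_{ij}$, and suppose that $s<x_{ij}$. Two walks of length at most $s/2$, from $i$ and from $j$ to a common vertex, form with $ij$ a closed walk of length less than 1. By (2) their parities differ. Therefore

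$$\langle v_i^s,v_j^s\rangle=-\sum_z\sqrt{\mu_i^s(z)\mu_j^s(z)}\qquad\text{for }s<x_{ij}.\tag{5}$$

*Case (i): $x_{ij}\le c$.* The quantity $1-\langle v_i^s,v_j^s\rangle$ is always nonnegative, and it is at least 1 for $s<x_{ij}$. Hence $1-Y_{ij}\ge x_{ij}/c$, which is (3).

*Case (ii): $x_{ij}>c$.* Now (5) holds for all $s\in(0,c)$. Direct integration gives $\int f_s(t)f_s(t+\ell)\,dt=K(2\ell/s)$, where

$$K(y)=(1-y)\cos\pi y+\frac{\sin\pi y}\pi\quad(0\le y\le1),\qquad K(y)=0\quad(y>1).$$

We have $K(0)=1$ and $K'(y)=-\pi(1-y)\sin\pi y\le0$ on $[0,1]$. Integration by parts yields

$$\kappa:=\int_0^\infty\frac{1-K(y)}{y^2}\,dy=\pi\int_0^1\frac{(1-y)\sin\pi y}y\,dy=\pi\int_0^\pi\frac{\sin t}t\,dt-2<3.82,$$

since the last integral is $1.85193\ldots$. By (5) and Lemma 2,

$$1-Y_{ij}\ge1+\rho-\frac\rho c\int_0^\infty\big(1-K(2\ell/s)\big)\,ds=(1+\rho)(1-2\kappa\rho\ell).$$

For $d\ge233$ we have $1/\rho>7.64>2\kappa$, and (3) follows.

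Inequality (4) follows from (1) and (3), and the value of $r_\varphi(d)$ then follows from Lemma 1. ∎

**Corollary 4.** *If $d\ge233$ and $G$ is a nonnegatively weighted graph of maximum degree at most $d$, then $mc(G)\ge(\frac12+\frac\rho\pi)\sigma(G)$.*

**Proof.** Apply the hyperplane rounding of [10] to $Y$. An edge $e$ is cut with probability at least $\frac1\pi\arccos y$, where $y=1-(1+\rho)x_e$. This is at least $\frac12(1-y)$ for $y\ge0$, and at least $\frac12-\frac y\pi$ for $y\le0$. Both expressions are at least $(\frac12+\frac\rho\pi)x_e$. ∎

If there are no long edges, the restriction on $d$ can be dropped.

**Theorem 5.** *Let $d\ge2$, and let $G$ be a nonnegatively weighted graph of maximum degree at most $d$. If $\sigma(G)=wx$ for some $x\in Q(G)$ with all entries at least $2/3$, then (4) holds.*

**Proof.** The constant vector $2/3$ lies in $Q(G)$. Moving $x$ slightly towards it, we may assume that $0<\ell_e\le1/3$ for all $e$. Regard the edges as segments and the stubs as half-lines, all oriented arbitrarily. Let the walker move at unit speed, choosing its way as before. Let $\mu_i$ be the density of its position at a uniform time in $(0,1/3)$.

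A walker that has completed $k$ edges gets the sign $(-1)^k$ if it is moving along the orientation, and the opposite sign otherwise. Two trajectories from $i$ to the same interior point of an edge or stub give a closed walk of length less than $2/3$. It has $k+k'$ edges if they arrive in the same direction, and $k+k'+1$ edges otherwise. By (2) their signs agree. Let $v_i$ be $\sqrt{\mu_i}$ with this sign, a unit vector in $L^2$.

For trajectories from the two ends of an edge $ij$ of length $\ell$, we add $ij$ to close the walk. Its length is less than 1, so the signs are opposite. Thus $-\langle v_i,v_j\rangle=\int\sqrt{\mu_i\mu_j}$.

Let $\nu$ and $\nu'$ be three times the occupation densities, up to time $1/3-\ell$, of the walkers from $i$ and $j$ conditioned on not choosing $ij$ first. Each has mass $1-3\ell$. With $\chi$ the indicator of the segment $ij$, we have

$$\mu_i\ge\tfrac{d-1}d\nu+\tfrac1d\nu'+\tfrac3d\chi,\qquad\mu_j\ge\tfrac1d\nu+\tfrac{d-1}d\nu'+\tfrac3d\chi.$$

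By the Cauchy–Schwarz inequality,

$$1-\langle v_i,v_j\rangle\ge1+\rho(1-3\ell)+\frac{3\ell}d=(1+\rho)(1-\ell)+\frac\ell d\big(\sqrt{d-1}-2\big)^2.$$

Hence the Gram matrix satisfies (3). ∎

**Example.** Theorem 5 applies to every unweighted edge-transitive graph, since averaging gives a constant optimum. The last term in its proof vanishes for $d=5$. Indeed, $\sigma(K_6)=10$ and $\varphi(K_6)=9$, so $K_6$ satisfies (4) with equality. ∎

**Conjecture.** *Inequality (4) holds for all nonnegatively weighted graphs of maximum degree at most $d$ also when $3\le d\le232$.*

## 3. The polyhedral bound and the max-cut

Corollary 4 gives the factor $\frac12+(\frac2\pi-o(1))/\sqrt d$. To replace $2/\pi$ by $P_*$, we run at every vertex the martingale introduced by Montanari [12] and used on treelike graphs in [8]. We drive these martingales by correlated Brownian motions, as in the rounding of [1], and recompute the correlations from the current state.

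The following lemma is essentially in [12], where the theorem of [11] was still an assumption. We include its derivation.

**Lemma 6.** *For every $\varepsilon>0$ there are $q\in(0,1)$ and a bounded, continuous, nonnegative process $(u_t)_{0\le t\le q}$, adapted to a standard Brownian motion $B$, such that*

$$\mathbb Eu_t^2=1\ \text{ for all }t,\qquad\Big|\int_0^qu_t\,dB_t\Big|\le1\ \text{ a.s.},\qquad\int_0^q\mathbb Eu_t\,dt>P_*-\varepsilon.$$

**Proof.** Let $\beta>1$, and let $\alpha$ be the distribution function of the Parisi measure of the Sherrington–Kirkpatrick model at inverse temperature $\beta$ and zero field. Define $\Phi(t,y)$ and $X_t$ by

$$\Phi_t+\tfrac{\beta^2}2(\Phi_{yy}+\alpha\Phi_y^2)=0,\qquad\Phi(1,y)=\log2\cosh y,$$

$$dX_t=\beta^2\alpha(t)\Phi_y(t,X_t)\,dt+\beta\,dB_t,\qquad X_0=0.$$

Put $M_t=\Phi_y(t,X_t)$ and $u_t=\beta\Phi_{yy}(t,X_t)$. We use three known results (see also [6, Sections 1 and 2]).

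- The limiting free energy is $F=\Phi(0,0)-\frac{\beta^2}2\int_0^1t\alpha(t)\,dt$ [18]. In particular, $F\ge\beta P_*$.
- The function $\Phi$ is even and convex in $y$, its $y$-derivatives are bounded and continuous, and $|\Phi_y|\le1$. Moreover, $\mathbb EM_t^2=t$ on the support of the Parisi measure [2].
- This support is an interval $[0,q]$ with $0<q<1$ [11, Theorem 1.1].

Itô's formula gives $M_t=\int_0^tu\,dB$. This proves the second assertion, and differentiating $\mathbb EM_t^2=t$ proves the first.

Since $\alpha=1$ on $[q,1]$, we have $\Phi(q,y)=\log2\cosh y+\frac{\beta^2}2(1-q)$. With $J=\beta^2\int_0^qt\alpha(t)\,dt$, Itô's formula also gives

$$\mathbb E\Phi(q,X_q)=\Phi(0,0)+\frac J2,\qquad\mathbb EX_qM_q=J+\beta\int_0^q\mathbb Eu_t\,dt.$$

Therefore

$$F=\beta\int_0^q\mathbb Eu_t\,dt+\mathbb E\big(\log2\cosh X_q-X_q\tanh X_q\big)+\frac{\beta^2}4(1-q)^2.$$

The middle term is at most $\log2$. Also $\beta(1-q)=\beta\,\mathbb E(1-M_q^2)=\mathbb Eu_q\le1$. Hence $\int_0^q\mathbb Eu_t\,dt>P_*-1/\beta$, and we take $\beta$ large. ∎

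For a nonnegative matrix $N$, write $b_N(i,j)=\sum_z\sqrt{N_{iz}N_{jz}}$. We need a variant of Lemma 2 for arbitrary transition probabilities.

**Lemma 7.** *Let $T$ be a stochastic matrix, $S=\frac1{R+1}\sum_{k=0}^RT^k$, $p=T_{ij}$ and $p'=T_{ji}$. Then*

$$b_S(i,j)\ge\frac R{R+1}\cdot\frac{\sqrt p+\sqrt{p'}}{1+\sqrt{pp'}}.$$

**Proof.** Let $D=\frac1{R+1}\sum_{k<R}T^k$. Then $S\ge D$ and $S\ge TD$ entrywise. Fix $z$, and put $a=D_{iz}$, $a'=D_{jz}$ and $\theta=\sqrt{S_{iz}S_{jz}}$. The number $\theta$ is at least each of $\sqrt{aa'}$, $\sqrt p\,a'$ and $\sqrt{p'}\,a$. Expanding $(\theta-\sqrt p\,a')(\theta-\sqrt{p'}\,a)\ge0$, we obtain

$$\sqrt p\,a'+\sqrt{p'}\,a\le(1+\sqrt{pp'})\,\theta.$$

Sum over $z$. The row sums of $D$ are $R/(R+1)$. ∎

Given a graph $H$ and an integer $R$, call a pair of vertices *odd* if no walk of $H$ with $0,2,4,\dots,2R+2$ edges joins them.

**Lemma 8.** *For every $\varepsilon>0$ there are $R$ and $d_0$ with the following property. Let $d\ge d_0$, and let $H$ be a graph of maximum degree at most $d$ in which every edge is an odd pair. Then there are random signs $\xi_i\in\{\pm1\}$ such that*

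*(i) $\mathbb E\xi_i\xi_j\le0$ for every odd pair $i,j$;*

*(ii) $\mathbb E\xi_i\xi_j\le-2(P_*-\varepsilon)/\sqrt d$ for every edge $ij$ of $H$.*

**Proof.** Take $u$ and $q$ from Lemma 6, and let $U$ be an upper bound on $u$. Divide $[0,q]$ into $m$ equal intervals, and let $\bar t$ be the last division point not exceeding $t$. By bounded convergence, $\mathbb E(u_tu_{\bar t})\to1$ as $m\to\infty$. So we can fix $m$, $R$ and $\delta\in(0,1)$ with

$$\frac R{R+1}(1-\delta)^2\int_0^q\mathbb Eu_t\cdot\mathbb E(u_tu_{\bar t})\,dt>P_*-\varepsilon.\tag{6}$$

The constants in the $O$-notation below depend only on these choices.

Let $N$ be a nonnegative matrix with $N_{iz}=0$ whenever the graph distance $\operatorname{dist}(i,z)$ in $H$ exceeds $R+1$. Define $v_i^N(z)=(-1)^{\operatorname{dist}(i,z)}\sqrt{N_{iz}}$ for $N_{iz}>0$, with the other entries zero. Then

$$|\langle v_i^N,v_j^N\rangle|\le b_N(i,j)\ \text{ for all pairs},\qquad\langle v_i^N,v_j^N\rangle=-b_N(i,j)\ \text{ for odd pairs}.\tag{7}$$

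Let $A$ be the adjacency matrix of $H$. From now on put

$$N=\sum_{k=0}^R(A/d)^k,\qquad N'=\sum_{k=0}^{R+1}(A/d)^k.$$

Call an edge $ij$ *strong* if $b_{N'}(i,j)\ge d^{-1/4}$, and *weak* otherwise. We have $N'\ge N$ and $N'\ge(A/d)N$ entrywise. By concavity of the square root, every weak edge $ij$ satisfies

$$b_N(i,j)\le d^{-1/4},\qquad\frac1d\sum_{k:\,ik\in E(H)}b_N(j,k)\le b_{N'}(i,j)\le d^{-1/4}.\tag{8}$$

We construct one family of random signs for each kind of edge.

*Strong edges.* The vectors $v_i^{N'}$ have squared norms between 1 and $R+2$. Round them by a random hyperplane. By (7), every odd pair gets

$$\mathbb E\xi_i\xi_j=\frac2\pi\arcsin\frac{\langle v_i^{N'},v_j^{N'}\rangle}{\|v_i^{N'}\|\,\|v_j^{N'}\|}\le-\frac{2\,b_{N'}(i,j)}{\pi(R+2)}.\tag{9}$$

*Weak edges.* Let $\Gamma(i)$ be the set of vertices joined to $i$ by weak edges, and let $W$ be a standard Brownian motion in $\mathbb R^{V(H)}$. We construct real Brownian motions $B^i$, starting at 0, one time interval after another. Denote by $u^i$ the process $u$ driven by $B^i$. When the $B^i$ are known up to the division point $\bar t$, set

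$$h_t^i=(1-\delta)u^i_{\bar t},\qquad Z_t^i=\frac1d\sum_{k\in\Gamma(i)}(h_t^k)^2.$$

Define a stochastic matrix $T$ by $T_{ik}=(h_t^k)^2/d$ if $k\in\Gamma(i)$ and $Z_t^i\le1$. All other off-diagonal entries are zero, and the remaining mass is on the diagonal. Let $S(t)$ be the corresponding matrix of Lemma 7. On the next interval put

$$B_t^i=B^i_{\bar t}+\langle v_i^{S(t)},W_t-W_{\bar t}\rangle.$$

The vectors $v_i^{S(t)}$ have norm 1 and are determined at time $\bar t$. Hence each $B^i$ is a standard Brownian motion in the filtration of $W$. In particular, $u^i$ has the law of $u$, and $M^i=\int_0^qu^i\,dB^i$ lies in $[-1,1]$.

Given $W$, choose the signs $\xi_i$ independently with means $M^i$. For an odd pair, the Itô isometry and (7) give

$$\mathbb E\xi_i\xi_j=-\int_0^q\mathbb E\big(u_t^iu_t^j\,b_{S(t)}(i,j)\big)\,dt\le0.\tag{10}$$

Next we bound the dependence between the motions. Since $T\le I+U^2A/d$ entrywise, we have $S(t)\le\Lambda N$ with $\Lambda=(1+U^2)^R$. So $|\langle v_j^{S(t)},v_k^{S(t)}\rangle|\le\Lambda b_N(j,k)$ for all $j,k,t$. Let $\Psi$ and $\Psi'$ be square integrable functions of the paths $B^j$ and $B^k$, respectively. By Itô's representation theorem, $\Psi-\mathbb E\Psi=\int\psi\,dB^j$ and $\Psi'-\mathbb E\Psi'=\int\psi'\,dB^k$ for some predictable $\psi,\psi'$. Thus, by the Cauchy–Schwarz inequality,

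$$|\operatorname{Cov}(\Psi,\Psi')|=\Big|\mathbb E\int_0^q\psi_t\psi'_t\langle v_j^{S(t)},v_k^{S(t)}\rangle\,dt\Big|\le\Lambda\,b_N(j,k)\,\|\Psi\|_2\|\Psi'\|_2.\tag{11}$$

By (11) and the second part of (8),

$$\operatorname{Var}Z_t^i\le\frac{\Lambda U^4}{d^2}\sum_{j,k\in\Gamma(i)}b_N(j,k)\le\Lambda U^4d^{-1/4}.$$

As $\mathbb EZ_t^i\le1-\delta$, Chebyshev's inequality gives $\Pr(Z_t^i>1)=O(d^{-1/4})$.

Now let $ij$ be weak. If $Z_t^i\le1$ and $Z_t^j\le1$, then Lemma 7 yields

$$b_{S(t)}(i,j)\ge\frac R{R+1}\cdot\frac{h_t^i+h_t^j}{\sqrt d\,(1+U^2/d)}.$$

By (11) and the first part of (8),

$$\mathbb E(u_t^i\cdot u_t^jh_t^j)=(1-\delta)\,\mathbb Eu_t\cdot\mathbb E(u_tu_{\bar t})+O(d^{-1/4}),$$

and the same holds with $i$ and $j$ exchanged. All these variables are bounded, so (10) gives

$$-\sqrt d\;\mathbb E\xi_i\xi_j\ge\frac{2R}{R+1}(1-\delta)\int_0^q\mathbb Eu_t\cdot\mathbb E(u_tu_{\bar t})\,dt-O(d^{-1/4}).\tag{12}$$

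Finally, use the hyperplane signs with probability $\delta$, and the Brownian signs otherwise. Property (i) follows from (9) and (10). For large $d$, property (ii) holds on weak edges by (9), (12) and (6). It holds on strong edges by (9) and (10), because $d^{-1/2}=o(d^{-1/4})$. ∎

**Theorem 9.** *For every $\varepsilon>0$ and all sufficiently large $d$, every nonnegatively weighted graph $G$ of maximum degree at most $d$ satisfies*

$$mc(G)\ge\Big(\frac12+\frac{P_*-2\varepsilon}{\sqrt d}\Big)\sigma(G).$$

*Consequently, $r_{mc}(d)=2-(4P_*+o(1))/\sqrt d$ as $d\to\infty$.*

**Proof.** We may assume that $\varepsilon<1/4$. Take $R$ and $d_0$ from Lemma 8, and put

$$\eta=\frac\varepsilon{4R+4},\qquad\gamma=\frac12+\frac{P_*-2\varepsilon}{\sqrt d}.$$

Let $d\ge d_0$ be so large that $\gamma(1-\eta)\le\frac12$. In particular, $\gamma\le1$.

Let $x\in Q(G)$ be optimal, and let $H$ be the spanning subgraph formed by the edges of length at most $\eta$. Every edge $ij$ of $G$ with $x_{ij}>\varepsilon/2$ is an odd pair of $H$. Otherwise it would close a walk with an odd number of edges and of length at most $(2R+2)\eta+1-x_{ij}<1$, contrary to (2). This applies in particular to the edges of $H$.

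With probability $1-\varepsilon$ take the cut given by the signs of Lemma 8 for $H$, and otherwise take a uniformly random cut. Let $p_e$ be the probability that $e$ is cut.

*Case (i): $x_e\ge1-\eta$.* Then $e$ is an edge of $H$, so $p_e\ge\frac12+(1-\varepsilon)(P_*-\varepsilon)/\sqrt d\ge\gamma\ge\gamma x_e$.

*Case (ii): $\varepsilon/2<x_e<1-\eta$.* Then $e$ is an odd pair, so $p_e\ge\frac12\ge\gamma x_e$.

*Case (iii): $x_e\le\varepsilon/2$.* The uniform cut alone gives $p_e\ge\varepsilon/2\ge\gamma x_e$.

Thus the expected weight of the cut is at least $\gamma\,\sigma(G)$. Together with Lemma 1, this gives the formula for $r_{mc}(d)$. ∎

## References

[1] S. Abbasi-Zadeh, N. Bansal, G. Guruganesh, A. Nikolov, R. Schwartz and M. Singh, Sticky Brownian rounding and its applications to constraint satisfaction problems, *Proc. SODA* 2020.

[2] A. Auffinger and W.-K. Chen, On properties of Parisi measures, *Probab. Theory Related Fields* **161**(2015), 817–850.

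[3] J. Banks and L. Trevisan, Vector colorings of random, Ramanujan, and large-girth irregular graphs, preprint 2019.

[4] B. Bollobás, A probabilistic proof of an asymptotic formula for the number of labelled regular graphs, *European J. Combin.* **1**(1980), 311–316.

[5] M. Charikar, K. Makarychev and Y. Makarychev, Integrality gaps for Sherali–Adams relaxations, *Proc. STOC* 2009.

[6] H.-B. Chen, FRSB in the SK spin glass: convergence to full-interval support at zero temperature, arXiv:2607.18032, 2026.

[7] A. Dembo, A. Montanari and S. Sen, Extremal cuts of sparse random graphs, *Ann. Probab.* **45**(2017), 1190–1217.

[8] A. El Alaoui, A. Montanari and M. Sellke, Local algorithms for maximum cut and minimum bisection on locally treelike regular graphs of large degree, arXiv:2111.06813, 2021.

[9] J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, *Mem. Amer. Math. Soc.* **195**(2008).

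[10] M. X. Goemans and D. P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, *J. ACM* **42**(1995), 1115–1145.

[11] P. Lopatto, Full replica symmetry breaking in the Sherrington–Kirkpatrick model, arXiv:2607.11756, 2026.

[12] A. Montanari, Optimization of the Sherrington–Kirkpatrick Hamiltonian, *Proc. FOCS* 2019; arXiv:1812.10897.

[13] A. Nilli, On the second eigenvalue of a graph, *Discrete Math.* **91**(1991), 207–210.

[14] S. Poljak, Polyhedral and eigenvalue approximations of the max-cut problem, in: *Sets, Graphs and Numbers* (Budapest, 1991), Colloq. Math. Soc. János Bolyai **60**.

[15] S. Poljak and Zs. Tuza, The expected relative error of the polyhedral approximation of the max-cut problem, *Oper. Res. Lett.* **16**(1994), 191–198.

[16] J. B. Shearer, A note on bipartite subgraphs of triangle-free graphs, *Random Structures Algorithms* **3**(1992), 223–226.

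[17] N. Srivastava and L. Trevisan, An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification, *Proc. SODA* 2018.

[18] M. Talagrand, The Parisi formula, *Ann. of Math.* **163**(2006), 221–263.

[19] J. K. Thompson, O. Parekh and K. Marwaha, An explicit vector algorithm for high-girth MaxCut, arXiv:2108.12477, 2021.
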